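# The Least Exact Penalty for Densest $k$-Subgraph on the Hypercube

Claude

*Autonomous unpublished manuscript*

## Abstract

The Densest $k$-Subgraph (D$k$S) problem asks for $k$ vertices that span as many edges as possible. A recent approach relaxes it to the hypercube $[0,1]^n$ and restores exactness with an error bound penalty. We ask how small a penalty can be if it must be exact for every graph. Such penalties have a pointwise infimum $h^\star$, and we prove that
$$h^\star(x)=\big[(\mathbf 1^\top x)^2-\|x\|_2^2-k(k-1)\big]_+$$
unless $k-1<\mathbf 1^\top x<k$ and some entry of $x$ exceeds $\sqrt{(k-1)/(k+1)}$. None of the three thresholds can be improved. In the remaining layer we give closed-form bounds and show that evaluating $h^\star$ is NP-hard, even for $k=3$. The main tool is a sharp inequality between fractional and integral edge densities. It also yields fractional clique decompositions of complete multipartite graphs with unequal parts.

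## Introduction

Continuous relaxation is a practical way to find dense subgraphs of a prescribed size. One enlarges the feasible set, adds a penalty that makes the new points unattractive, and runs a first-order method. Liu, Liu, Ma, and Konar (2025) showed that the enlarged set can be the whole hypercube. Their penalty is a multiple of the $\ell_1$ distance to the feasible set and has a closed-form proximal operator.

A large penalty has a cost. At the weight their theorem requires, every set of $k$ vertices is a local minimizer, however few edges it spans. Lowering the penalty at infeasible points can only remove such minimizers. Earlier studies fix the shape of a penalty and minimize its weight. We leave the shape free and ask: *how much must each point of the hypercube be charged?*

**Contributions:**

- We determine the least graph-independent exact penalty outside a thin layer of the hypercube. Although all graphs on $n$ vertices constrain it, only the empty graph and the complete graph matter there. The thresholds describing the layer are sharp.
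- We prove that a fractional point whose total pair weight is at least that of $k+1$ vertices is never denser than the densest $k$-subgraph. This holds for edge weights of any sign, and the threshold is optimal.
- Inside the layer, we give a closed-form upper bound and show that exact evaluation is NP-hard. The bound gives an explicit exact penalty that needs no information about the graph.

**Notation:** Throughout, $3\le k<n$. We write $x_{[1]}$ for the largest entry of $x$ and $S_k(x)$ for the sum of its $k$ largest entries. Also, $[a]_+=\max\{a,0\}$, $[a]_0^1=\min\{1,[a]_+\}$, and $e_i$ is the $i$th unit vector. Put
$$s(x)=\mathbf 1^\top x,\qquad D(x)=\sum_i x_i(1-x_i),\qquad E(x)=\sum_{i\ne j}x_ix_j=s(x)^2-s(x)+D(x),$$
and $L(x)=E(x)-k(k-1)$. A *weight matrix* is a symmetric matrix with zero diagonal and entries in $[0,1]$.

## Related Work

Most exactness results for D$k$S concern the slice $s(x)=k$ of the hypercube, with the penalty $\lambda D(x)$. Liu et al. (2024) obtained exactness there from error bounds, and Barman (2018) showed that $\lambda=2$ preserves the optimal value. Lu, Sidiropoulos, and Konar (2025; 2026), building on Motzkin and Straus (1965), proved that $\lambda=1$ is the least weight that does so for every graph. This is the closest earlier result. It is the restriction of our Proposition 1 to that slice.

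Penalty thresholds have also been studied for individual instances. Kužel, Koniorczyk, and Povh (2026) treat linear and quadratic cardinality penalties on binary vectors, including the hardness of finding the best coefficient for a given graph. Emine and Ghaddar (2026) give nearly sharp thresholds for maximum-edge bicliques. Both prescribe the form of the penalty.

Our density inequality is equivalent to the existence of random $k$-sets whose pair probabilities have exact product form. Singh and Xie (2020) construct random $k$-sets satisfying approximate, one-sided bounds of this kind. Ramachandra and Natarajan (2023) construct random sets with product-form pair probabilities, without fixing their size. In the language of graph decompositions, our inequality extends Lemma 2.1 of Montgomery (2019).

The proofs borrow pipage rounding (Ageev and Sviridenko 2004), the reweighted sampling design of Sampford (1967), and the representation of forms of negative type (Schoenberg 1938). The last was applied to rounding by Cevallos, Eisenbrand, and Zenklusen (2016).

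## Background and Preliminaries

Let $A$ be the adjacency matrix of a simple graph on $n$ vertices, and let $\mathcal U_k^n=\{z\in\{0,1\}^n: s(z)=k\}$ be the set of selection vectors. The D$k$S problem is
$$\mathrm{OPT}(A)=\max_{z\in\mathcal U_k^n}z^\top Az. \tag{1}$$
Given a penalty $h$, with any weight absorbed into it, its hypercube relaxation is
$$\min_{x\in[0,1]^n}\ -x^\top Ax+h(x). \tag{2}$$

**Definition 1 (Uniformly Exact Penalty).** A function $h:[0,1]^n\to\mathbb R$ that vanishes on $\mathcal U_k^n$ is *uniformly exact* if (1) and (2) have the same optimal solutions for every graph on $n$ vertices.

Liu et al. (2025) use $h=\lambda\psi$, where
$$\psi(x)=k+s(x)-2S_k(x)$$
is zero on $\mathcal U_k^n$ and positive elsewhere in the hypercube. They prove exactness for $\lambda>2\sqrt n\|A\|_2$. Thus $\lambda\psi$ is uniformly exact when $\lambda>2\sqrt n(n-1)$.

**The Least Exact Penalty:** Define
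$$h^\star(x)=\max_A\big\{x^\top Ax-\mathrm{OPT}(A)\big\}, \tag{3}$$
where $A$ ranges over the adjacency matrices of all graphs on $n$ vertices.

**Lemma 1.** *The function $h^\star$ vanishes on $\mathcal U_k^n$ and satisfies $h^\star\ge[L]_+$. A function $h$ that vanishes on $\mathcal U_k^n$ is uniformly exact if and only if $h(x)>h^\star(x)$ for all $x\in[0,1]^n\setminus\mathcal U_k^n$.*

*Proof of Lemma 1:* The empty graph contributes $0$ to (3), and the complete graph contributes $L(x)$. No graph contributes a positive value at a selection vector. For a given graph, (1) and (2) have the same optimal solutions exactly when $x^\top Ax-h(x)<\mathrm{OPT}(A)$ for all $x\notin\mathcal U_k^n$. There are finitely many graphs, so the last claim follows. ∎

In particular, $h^\star+\varepsilon\psi$ is uniformly exact for every $\varepsilon>0$, and $h^\star$ is the pointwise infimum of all uniformly exact penalties. We call it the *least exact penalty*.

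## Proposed Approach

Formula (3) involves a D$k$S problem for every graph on $n$ vertices. Our main result reduces it to two graphs, except on the layer
$$\mathcal B=\big\{x\in[0,1]^n:\ k-1<s(x)<k,\ \ x_{[1]}>\tau_k\big\},\qquad \tau_k=\sqrt{\frac{k-1}{k+1}} .$$
Since $\tau_k>1-1/k$, every point of $\mathcal B$ has an entry within $1/k$ of one.

**Proposition 1.** *Let $x\in[0,1]^n$.*

1. *If $x\notin\mathcal B$, then $h^\star(x)=[L(x)]_+$.*
2. *If $s(x)=k-1+\theta$ with $0<\theta<1$, then $[L(x)]_+\le h^\star(x)\le\theta D(x)$.*

*Both statements remain true if the maximum in (3) is taken over all weight matrices.*

The proof is in Part A of the supplementary material. The case $s(x)\ge k$ is a short extension of the known argument for $s(x)=k$. The difficult case is $k-1<s(x)<k$ with $x_{[1]}\le\tau_k$. It rests on the following inequality for the ratio $x^\top Ax/E(x)$, which extends edge density to fractional points.

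**Proposition 2.** *Let $A$ be any real symmetric matrix with zero diagonal. If $x\in[0,1]^n$ and $E(x)\ge k(k+1)$, then*
$$\frac{x^\top Ax}{E(x)}\le\frac{\mathrm{OPT}(A)}{k(k-1)}. \tag{4}$$

Part B contains the proof. The next section shows that $k(k+1)$ cannot be lowered.

**An Explicit Penalty:** Proposition 1 shows that
$$h^\circ(x)=[s(x)-k+1]_0^1\,D(x)+[s(x)-k]_+\,(s(x)+k-1)$$
is at least $h^\star(x)$, with equality unless $k-1<s(x)<k$. This function is continuous and can be evaluated in $O(n)$ operations. By Lemma 1, $h^\circ+\varepsilon\psi$ is uniformly exact for every $\varepsilon>0$.

For $\varepsilon<1$, this penalty also distinguishes between $k$-sets locally. Let $d_S(i)$ count the neighbors of $i$ in a $k$-set $S$. Moving mass from $i\in S$ to $j\notin S$ changes the objective of (2) at the initial rate $2(d_S(i)-d_S(j)+1+\varepsilon)$. Hence $S$ is not a local minimizer if $d_S(j)\ge d_S(i)+2$ for some such pair. We do not claim that all local minimizers are feasible.

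**Hardness in the Remaining Layer:** Unless P = NP, no efficiently computable formula extends Proposition 1 to the whole hypercube.

**Proposition 3.** *For $k=3$, deciding whether $h^\star(x)>0$ at a given rational point $x\in\mathcal B$ is NP-hard. For every fixed $k\ge5$ with $k\equiv2\pmod 3$, evaluating $h^\star$ on $\mathcal B$ is NP-hard.*

The reductions are from Partition and appear in Part C. D$k$S itself is solvable in polynomial time for fixed $k$, so the hardness comes from finding the worst graph for $x$.

**Adaptation to Clique Decompositions:** A *fractional $K_k$-decomposition* of a graph assigns nonnegative weights to its $k$-cliques so that each edge receives total weight one.

**Corollary 1.** *If $x\in[0,\tau_k]^n$ and $E(x)=k(k-1)$, there is a random $k$-set $S$ with $\Pr(i,j\in S)=x_ix_j$ for all $i\ne j$. Consequently, a complete multipartite graph with parts of size at most $g$ and at least $\binom{k+1}{2}g^2$ edges has a fractional $K_k$-decomposition.*

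*Proof of Corollary 1:* Applying (4) to $x/\tau_k$ gives $x^\top Ax\le\mathrm{OPT}(A)$ for every symmetric $A$ with zero diagonal. By separation, $(x_ix_j)_{i<j}$ is a convex combination of the vectors $(z_iz_j)_{i<j}$ with $z\in\mathcal U_k^n$. This is the first claim.

For part sizes $g_i$, put $x_i=cg_i$, where $c>0$ is chosen so that $E(x)=k(k-1)$. The assumed edge count gives $x_{[1]}\le\tau_k$ and forces more than $k$ parts. Draw $S$, and then draw independently one uniform vertex from each selected part. The resulting clique contains each edge with the same probability $c^2$. Dividing its distribution by $c^2$ gives the decomposition. ∎

The case $g=2$ contains Montgomery's lemma, which concerns a complete graph on at least $2k+2$ vertices with a matching removed.

## Extremal Examples

In both examples, unused vertices are isolated and have coordinate zero.

**The Thresholds $k-1$ and $k$:** Let $0<\theta<1$ and $2\le\ell\le k-1$, with $n\ge k-1+\ell$. Take disjoint cliques $K_{k-1}$ and $K_\ell$. Since
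$$\binom j2+\binom{k-j}2\le\binom{k-1}2\qquad(1\le j\le k-1), \tag{5}$$
we have $\mathrm{OPT}(A)=(k-1)(k-2)$. Let $x$ equal $1$ on the first clique and $\theta/\ell$ on the second. Then
$$h^\star(x)\ge\theta^2(1-1/\ell),\qquad L(x)=\theta^2(1-1/\ell)-2(k-1)(1-\theta).$$
Taking $\ell=2$ shows that $h^\star=[L]_+$ fails on every slice with $k-1<s(x)<k$. Also, $\theta D(x)\le\theta^2$. Taking $\ell=k-1$ therefore shows that, for $n\ge2k-2$, the coefficient $\theta$ in Proposition 1 is optimal up to a factor $(k-2)/(k-1)$.

**The Threshold $\tau_k$:** Take a cycle on $k+1$ vertices. Give two nonadjacent vertices the values $c(1+\eta)$ and $c(1-\eta)$, with $\eta>0$ small, and give the others the value $c$. Choose
$$c^2=\frac{k(k-1)}{k(k+1)-2\eta^2}>\tau_k^2 .$$
Then $L(x)=0$, whereas
$$x^\top Ax=2(k+1)c^2>2(k-1)=\mathrm{OPT}(A).$$
As $\eta\to0$, we have $x_{[1]}\to\tau_k$. Thus $[0,\tau_k]^n$ is the largest cube $[0,\tau]^n$ on which $h^\star=[L]_+$. The points $x/x_{[1]}$ violate (4) while their value of $E$ tends to $k(k+1)$, so Proposition 2 is also sharp.

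## Conclusion

We determined the least exact penalty for D$k$S on the hypercube outside a layer with sharp thresholds. Inside that layer we gave bounds and proved that evaluation is NP-hard for infinitely many fixed $k$. The other values of $k$ remain open. Our lower bounds concern penalties that serve all graphs, and a penalty tailored to one graph can be smaller. The numerical behavior of $h^\circ+\varepsilon\psi$ remains to be tested.

## A: Proof of Proposition 1

The lower bounds follow from Lemma 1. We prove the upper bounds for an arbitrary weight matrix $A$.

**The case $s(x)\ge k$.** The matrix $\bar A=\mathbf 1\mathbf 1^\top-I-A$ is also a weight matrix. Scaling $x$ down to sum $k$ does not increase $x^\top\bar Ax$. This form is concave in each direction $e_i-e_j$. We can therefore move mass between two fractional entries, without increasing the form, until one becomes integral. Repeating gives $z\in\mathcal U_k^n$ with $z^\top\bar Az\le x^\top\bar Ax$. Hence
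$$x^\top Ax-L(x)=k(k-1)-x^\top\bar Ax\le z^\top Az\le\mathrm{OPT}(A).$$

**The bound $\theta D(x)$.** Fix $\theta\in(0,1)$. Call $\phi(x)=c+b^\top x+x^\top Ax$ *admissible* if it has at most $n$ variables, $b\ge0$, and $A$ is a weight matrix. Let $\Gamma$ be the supremum of
$$\phi(x)-\theta D(x)-\max\{\phi(z): z\text{ binary},\ s(z)=\kappa\}$$
over admissible $\phi$, integers $\kappa\ge1$, and points $x$ of the hypercube with $s(x)=\kappa-1+\theta$. Selecting the $\kappa$ largest entries of $b$ shows that $\Gamma\le n^2$. We must prove $\Gamma\le0$.

Fix $\phi$ and $\kappa$, and let $x$ maximize $\phi-\theta D$ on its slice. Its set $F$ of fractional coordinates is nonempty. For distinct $i,j\in F$, the restriction of $\phi-\theta D$ to the direction $e_i-e_j$ has leading coefficient $2(\theta-a_{ij})$. Maximality forces $a_{ij}\ge\theta$.

Freeze the integral coordinates and write $y=x_F$. Then $s(y)=\kappa'-1+\theta$ for an integer $1\le\kappa'\le|F|$. As a function of the coordinates in $F$,
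$$\phi=\theta E+(1-\theta)\phi'$$
with $\phi'$ admissible. By the definition of $\Gamma$, some binary $z$ on $F$ with $s(z)=\kappa'$ satisfies $\phi'(y)-\phi'(z)\le\theta D(y)+\Gamma$. Since $D(y)\le s(y)$, we also have
$$E(y)-E(z)=D(y)-(1-\theta)\big(s(y)+\kappa'-1\big)\le\theta D(y).$$
Together these give $\phi(y)-\phi(z)\le\theta D(y)+(1-\theta)\Gamma$. Restoring the frozen coordinates and taking the supremum yields $\Gamma\le(1-\theta)\Gamma$. Thus $\Gamma\le0$.

**The case $s(x)\le k-1$.** For any $\theta\in(0,1)$, increase entries of $x$ until their sum is $k-1+\theta$. This does not decrease $x^\top Ax$, so the preceding bound gives $x^\top Ax\le\mathrm{OPT}(A)+\theta n$. Let $\theta\to0$.

**The case $x_{[1]}\le\tau_k$.** Put $\rho=\mathrm{OPT}(A)/(k(k-1))\in[0,1]$. If $L(x)\ge0$, then $E(x/\tau_k)\ge k(k+1)$, and Proposition 2 gives
$$x^\top Ax-\mathrm{OPT}(A)\le\rho L(x)\le L(x).$$
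If $L(x)<0$, move $x$ toward $\tau_k\mathbf 1$ until $L=0$. This is possible because $n\ge k+1$, and it does not decrease $x^\top Ax$. Hence $x^\top Ax\le\mathrm{OPT}(A)$. ∎

## B: Proof of Proposition 2

Put $E_0=k(k+1)$ and $\mathcal M=\{x\in[0,1]^n:E(x)=E_0\}$. Let $p$ maximize $x^\top Ax$ on $\mathcal M$, and put $\rho=p^\top Ap/E_0$. The left side of (4) is invariant under scaling, so it suffices to find a selection vector $z$ with $z^\top Az\ge\rho k(k-1)$.

We will round $p$ at random. The expected loss is controlled by comparing $p$ with one other point of $\mathcal M$.

**Step 1: Reductions and optimality conditions.** Delete the zero coordinates of $p$, and let $n$ now count those that remain. Let $O=\{i:p_i=1\}$ and $F=\{i:p_i<1\}$. Let $\xi$ have independent Bernoulli entries with means $p_i$.

Suppose that $|O|\ge k$. The variable $\xi^\top A\xi-\rho E(\xi)$ has mean zero, so some set of at least $k$ vertices has density at least $\rho$. The density of a set is the average of the densities of its $k$-subsets, and we are done.

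We may thus assume $|O|\le k-1$. Since $E(p)\le n(n-1)$, with equality only at $p=\mathbf 1$, the integer $r=n-k-1$ is at least one. Write
$$\sigma=s(p),\qquad t=\sigma-k,\qquad\delta=1-t,\qquad g_i=\sigma-p_i .$$
From $\sigma^2-\sigma+D(p)=E_0$ and $0\le D(p)\le\min\{\sigma,n-\sigma\}$, we obtain
$$k<\sigma\le k+1,\qquad \delta(\sigma+k)=D(p)\le\min\{\sigma,\ r+\delta\}. \tag{6}$$
In particular, $t>0$, $\delta\ge0$, and $0<g_i\le\sigma$.

Identify $\mathbb R^F$ with the vectors supported on $F$. Since $\nabla E(p)=2g$ is nonzero on $F$, the first- and second-order optimality conditions hold in these coordinates with some multiplier $\mu$. Define
$$Q(x)=x^\top Ax-\mu E(x)=\sum_{i\ne j}q_{ij}x_ix_j,\qquad\lambda=\rho-\mu .$$
The two conditions give, for all $u\in\mathbb R^F$ and $c\in\mathbb R$,
$$Q(cp+u)=c^2\lambda E_0+Q(u),\qquad\quad Q(u)\le0\ \text{ if }\ g^\top u=0. \tag{7}$$

**Step 2: A comparison point.** Let $\gamma_1=\min\{1,r/(2k-3)\}$, and define $w^0,w^1\in\mathbb R^F$ by
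$$w_i^0=\frac{\sigma}{k}\,p_i\big(t(1-p_i)+2\delta\big),\qquad w_i^1=1-p_i+\gamma_1(1+p_i).$$
We claim that
$$0<w_i^0\le\min\{2p_i,\ w_i^1\}\qquad(i\in F). \tag{8}$$
The bound by $2p_i$ follows from $\sigma(1+\delta)=2k-(1-\delta)(k-1-\delta)\le2k$. For the other bound, (6) gives
$$\delta\sigma\le\frac{r\sigma}{\sigma+k-1}\le\frac{r(k+1)}{2k},\qquad \delta\sigma\le\frac{\sigma^2}{\sigma+k}\le\frac k2+1 .$$
Since $r\ge1$, $k\ge3$, and $(2k+3)(2k-3)\le4k^2$, these imply $\delta\sigma+1/(4k)\le k\gamma_1$. Also, $(k+1)a(1-a)\le ka+1/(4k)$ for every real $a$. Taking $a=1-p_i$ gives
$$kw_i^0\le k(1-p_i)+\frac1{4k}+\delta\sigma(1+p_i)\le kw_i^1,$$
which proves (8).

For nonnegative $w\in\mathbb R^F$ and $\gamma\ge0$, put
$$x(\gamma,w)=\frac{(1-\gamma)p+w}{1+\gamma},\qquad \hat\gamma(w)=\frac{2g^\top w+E(w)}{2g^\top w+4E_0}.$$
Expanding $E$ gives
$$(1+\gamma)^2\big(E(x(\gamma,w))-E_0\big)=\big(\hat\gamma(w)-\gamma\big)\big(2g^\top w+4E_0\big). \tag{9}$$

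The point $x(\gamma_1,w^1)$ equals $1$ on $F$ and $(1-\gamma_1)/(1+\gamma_1)$ on $O$. Its sum is at least $k+1$, because
$$2|O|\gamma_1\le(2k-3)\gamma_1+\gamma_1\le r(1+\gamma_1).$$
Its value of $E$ is therefore at least $E_0$, and (9) gives $\hat\gamma(w^1)\ge\gamma_1$. Moreover, $\hat\gamma(w^0)\le1$, since $E(w^0)\le4E_0$ by (8).

If $\hat\gamma(w^0)\ge\gamma_1$, take $w=w^0$. Otherwise, take $w$ on the segment from $w^0$ to $w^1$ with $\hat\gamma(w)=\gamma_1$. In both cases,
$$w^0\le w\le w^1,\qquad \gamma:=\hat\gamma(w)\in[\gamma_1,1].$$
These inequalities put $x(\gamma,w)$ in the hypercube, and (9) puts it in $\mathcal M$. Maximality of $p$ gives $Q(x(\gamma,w))\le Q(p)$, which by (7) reads
$$Q(w)\le4\gamma\lambda E_0. \tag{10}$$

The form $E$ has exactly one positive eigenvalue and $E(p)>0$. The reverse Cauchy–Schwarz inequality therefore gives $E_0E(w)\le(g^\top w)^2$. Substituting this into the definition of $\hat\gamma$ yields
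$$2\gamma E_0\le g^\top w. \tag{11}$$

**Step 3: Splitting the quadratic form.** For $u\in\mathbb R^F$, define
$$N(u)=-Q\Big(u-\frac{g^\top u}{g^\top w}\,w\Big).$$
By (7), $N$ is a positive semidefinite form, and $N(w)=0$. The form $Q+N$ vanishes on the hyperplane $g^\top u=0$. Hence there is $b\in\mathbb R^F$ with
$$Q(u)=2(g^\top u)(b^\top u)-N(u).$$
As $Q$ has zero diagonal, $N_{ii}=2g_ib_i$, so $b\ge0$. Positive semidefiniteness gives $|N_{ij}|\le\sqrt{N_{ii}N_{jj}}\le g_ib_j+g_jb_i$. Therefore, on $F$,
$$q_{ij}\le2\sigma(b_i+b_j),\qquad\quad Q(u)\le2\sigma\,s(u)\,b^\top u\quad(u\ge0). \tag{12}$$
Finally, (10) and (11) give
$$4\gamma E_0\,b^\top w\le2(g^\top w)(b^\top w)=Q(w)\le4\gamma\lambda E_0 .$$
Since $\gamma>0$, it follows that
$$b^\top w^0\le b^\top w\le\lambda. \tag{13}$$

**Step 4: Rounding.** Write $u=\xi-p=u^+-u^-$, where
$$u_i^+=\xi_i(1-p_i),\qquad u_i^-=(1-\xi_i)p_i .$$
These vectors are supported on $F$. Put $\beta=s(u^+)$, and write $\langle X\rangle=\mathbb E[X\,\mathbf 1_{\{s(\xi)=k\}}]$. On the event $s(\xi)=k$, we have $s(u^-)=\beta+t$. Also, $\langle\beta\rangle>0$ because $|O|<k<n$. We weight the $k$-sets by $\beta$. This is Sampford's weighting, used here with $\sigma\ne k$.

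If $i\ne l$ and $X$ depends only on the coordinates of $\xi$ other than $i$ and $l$, then
$$\langle u_i^+u_l^-X\rangle=\langle u_i^-u_l^+X\rangle. \tag{14}$$
Indeed, each side is $p_i(1-p_i)p_l(1-p_l)$ times the expectation of $X$ over the event that the other coordinates sum to $k-1$. In particular, $c_{ij}=\langle u_i^-u_j^+\rangle$ is symmetric and nonnegative.

Summing (14) over $l$ with $X=1$ gives $\langle\beta u_i^-\rangle=\langle(\beta+t)u_i^+\rangle$. Thus $\langle\beta u_i\rangle\le0$, that is, $\langle\beta\xi_i\rangle\le p_i\langle\beta\rangle$. Together with $u_i^-\le p_i$, this gives
$$\langle\beta u_i^+\rangle\le p_i(1-p_i)\langle\beta\rangle,\qquad\sum_{j\ne i}c_{ij}=\langle\beta u_i^-\rangle\le p_i\langle\beta\rangle. \tag{15}$$

Next fix $i\ne j$. Sum (14) over $l\notin\{i,j\}$, first with $X=u_j^-$ and then with $X=u_j^+$:
$$\langle\beta u_i^-u_j^-\rangle=\langle(\beta+t-p_j)u_i^+u_j^-\rangle,$$
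$$\langle(\beta+t)u_i^+u_j^+\rangle=\langle(\beta-1+p_j)u_i^-u_j^+\rangle .$$
Adding these identities yields
$$\langle\beta u_iu_j\rangle=-t\langle u_i^+u_j^+\rangle-\delta c_{ij}.$$
Now (12), (15), and (13) give
$$\begin{aligned}
-\langle\beta Q(u)\rangle&=t\langle Q(u^+)\rangle+\delta\sum_{i\ne j}q_{ij}c_{ij}\\
&\le2\sigma t\sum_ib_i\langle\beta u_i^+\rangle+4\sigma\delta\sum_ib_i\sum_{j\ne i}c_{ij}\\
&\le2k\,(b^\top w^0)\langle\beta\rangle\ \le\ 2k\lambda\langle\beta\rangle .
\end{aligned}$$
Hence some outcome $z$ with $s(z)=k$ has $Q(z-p)\ge-2k\lambda$. By (7),
$$z^\top Az=\lambda E_0+Q(z-p)+\mu k(k-1)\ge(\lambda+\mu)k(k-1)=\rho k(k-1).$$
This completes the proof. ∎

## C: Proof of Proposition 3

Partition asks whether positive integers $a_1,\dots,a_m$ with even sum $2W$ have a subset of sum $W$. It is NP-hard (Karp 1972). The *$x$-weight* of a graph is the sum of $x_ix_j$ over its edges, and $x(R)=\sum_{i\in R}x_i$.

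**The case $k=3$.** A graph whose densest triple spans zero, one, or two edges is, respectively, empty, a matching, or triangle-free. In a triangle-free graph, choose a vertex neighborhood $R$ that maximizes $x(R)$. Every edge has an endpoint outside $R$, so the $x$-weight is at most $x(R)x(R^c)$. A complete bipartite graph attains this value. Hence
$$\tfrac12h^\star(x)=\max\Big\{0,\ \ M(x)-1,\ \ \max_Rx(R)x(R^c)-2,\ \ \tfrac12E(x)-3\Big\}, \tag{16}$$
where $M(x)$ is the largest $x$-weight of a matching.

Put $\eta=1/(100W)$ and
$$v=(6,6,3,1,1,1,\eta a_1,\dots,\eta a_m).$$
Its sum is $2H$, where $H=9.01$, and $v(R)v(R^c)=H^2-(v(R)-H)^2$. The maximum of this product is $H^2$ for a yes-instance and at most $H^2-\eta^2$ for a no-instance. Moreover,
$$M(v)\le40+6(0.02)<40.5,\qquad \tfrac12E(v)\le120+18(0.02)+\tfrac12(0.02)^2<121.5 .$$

By bisection, find a rational $c>0$ of polynomial length with
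$$\frac2{H^2}<c^2\le\frac2{H^2-\eta^2},$$
and put $x=cv$. Then $c^2<2/81$ and $x\in\mathcal B$. The second and fourth terms in (16) are negative. The third is positive exactly for yes-instances.

**The case $k=3\ell-1$ with $\ell\ge2$.** Call a graph *light* if every $k$ of its vertices span at most $\binom{k-1}2$ edges. Let $x=(\mathbf 1_{k-1},y)$, where $y\ge0$ and $s(y)=1/2$. Then $x\in\mathcal B$. We first show that $h^\star(x)/2$ is the largest $y$-weight of a light graph.

Consider any graph on the coordinates of $x$. Let $K$ be the first $k-1$ vertices, spanning $e(K)$ edges. Let $d$ be the largest number of neighbors in $K$ of a vertex outside $K$. The integer $e^*=\mathrm{OPT}(A)/2$ is at least $e(K)+d$, and
$$\tfrac12x^\top Ax-e^*\le e(K)+\tfrac d2+\tfrac18-e^*.$$
A positive value forces $d=0$ and $e^*=e(K)\le\binom{k-1}2$. The graph outside $K$ is then light, and the value equals its $y$-weight. Conversely, by (5), the disjoint union of $K_{k-1}$ and any light graph has $e^*=\binom{k-1}2$. This proves the claim.

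Let $T(N,\ell)$ be the Turán graph, the complete $\ell$-partite graph on $N$ vertices with parts as equal as possible. The graph $T(k,\ell)$ has exactly $\binom{k-1}2$ edges, so every $\ell$-partite graph is light. No light graph contains the graph $T^+$ obtained by adding an edge to $T(k,\ell)$.

We use the following theorem of Simonovits (1968). *Suppose a graph $J$ has chromatic number $\ell+1$ and has an edge whose deletion lowers its chromatic number. Then, for all sufficiently large $N$, the graph $T(N,\ell)$ is the unique $J$-free graph on $N$ vertices with the most edges.* It applies to $J=T^+$. Thus, for $N\ge N_0(k)$, every light graph on $N$ vertices that is not a copy of $T(N,\ell)$ has fewer edges than $T(N,\ell)$.

Append $\ell-2$ copies of $W$ to the Partition instance. Pad it with zeros to the least length $N\ge\max\{N_0(k),\ell m\}$ divisible by $\ell$. The padded list splits into $\ell$ classes of equal size and equal sum exactly for yes-instances. Put
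$$y_i=c(B+a_i),\qquad B=3N^2\max_ja_j,$$
with $c$ chosen so that $s(y)=1/2$.

Every product $y_iy_j$ lies between $c^2B^2$ and $c^2B^2(1+N^{-2})$. A graph with fewer edges therefore has smaller $y$-weight, so an optimal light graph is a copy of $T(N,\ell)$. Consequently,
$$h^\star(x)=\frac14-\min\sum_{j=1}^{\ell}y(R_j)^2,$$
where the minimum is over partitions into classes $R_1,\dots,R_\ell$ of equal size. This value equals $(1-1/\ell)/4$ exactly for yes-instances. ∎
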